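\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Euw}{E_{\mathrm{uw}}}
\newcommand{\Emin}{E_{\min}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Existence, Uniqueness and Optimality\\ for Maximum Entropy Least Squares Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the weighted least squares approximation of an overdetermined linear system in which the weights maximize Shannon entropy at a prescribed mean squared error (MSE). Iavernaro, Lazzo and Pisani proved that a locally unique smooth branch of local maximizers starts at the ordinary least squares solution.

We give a shorter proof of this theorem. Once the weights are eliminated, one triangular Jacobian yields both the branch and the sign of its multiplier. Optimality then follows from Jensen's inequality and the concavity of a Gaussian near its peak. The argument needs no second-order theory of constrained optimization, and it proves more: near the ordinary least squares solution, the branch consists of the unique global maximizers.

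The same reduction gives the continuation of the branch and its limit as the MSE tends to zero, without the coercivity assumption used previously. Two examples in closed form illustrate the results.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}

Ordinary Least Squares (OLS) is the standard way of assigning a solution to an inconsistent linear system $Ax=b$. It gives every equation the same weight, so a few gross errors in $b$ can spoil the fit. Unequal weights are a natural remedy, provided one has a rule for choosing them.

The rule proposed in \cite{GiIa21} treats the weights as a probability distribution and maximizes their entropy among the configurations whose mean squared error (MSE) has a given value $E$. It has been applied to spline curves and surfaces \cite{BrGiIaRu24,AmBrIa26}. The companion problem of minimizing the weighted loss under a lower bound on the entropy was studied in \cite{OsZaSt19}.

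Since the weights and the solution are both unknown, the problem is not convex. Its basic theorem is due to Iavernaro, Lazzo and Pisani \cite[Theorem~1]{IaLaPi26}: as $E$ decreases from its OLS value, the optimality system has a locally unique smooth branch of solutions, the multiplier $\mu$ of the MSE constraint is positive, and the points of the branch are local maximizers. Their proof, the only earlier one we know, has three parts. It applies the implicit function theorem to the full optimality system. It then differentiates the entropy and the constraints along the branch to find the sign of $\mu$. Finally, it checks a bordered Hessian condition by expanding a Schur complement.

The purpose of this paper is to give a simpler proof, based on the function
\[
Z(\mu,x)=\sum_{i=1}^m e^{-\mu(a_i^\top x-b_i)^2},
\]
where $a_i^\top$ is the $i$th row of $A$. It rests on three observations:
\begin{itemize}
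\item in the unknowns $(\mu,x)$ the Jacobian at the OLS point is block triangular, and its first row gives the sign of $\mu$;
\item by Jensen's inequality, a competitor with at least the same entropy has at least the same value of $Z$;
\item if $Z$ is close to $m$, then each of its terms is close to $1$, which places $x$ in a convex set where $Z(\mu,\cdot)$ is strictly concave.
\end{itemize}
The last two observations exclude all competitors at once, so the maximum is global.

The ingredients are classical. Exponential weights and the entropy bound by $\log Z$ are Gibbs' variational principle \cite{Ja57}, and the formula for the weights also appears in \cite[Lemma~1]{IaLaPi26}. Certifying a constrained maximum by maximizing the Lagrangian is the method of \cite{Ev63}. Up to scale, $m-Z$ is the Welsch loss \cite{DeWe78}, whose local convexity is exploited for random designs in \cite{HaNdSe24}. The quantity $-\mu^{-1}\log(Z/m)$ is the tilted risk of \cite{LiBeSaSm23}, where the dependence of its minimizers on the tilt is studied. Our contribution is to combine these ideas into a direct proof for the problem with prescribed MSE.

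The paper is organized as follows. Section~\ref{sec_formulation} states the problem and eliminates the weights. Section~\ref{sec_local} contains the main theorem and its complete proof. Sections~\ref{sec_global} and~\ref{sec_asymptotic}, which are not needed for that proof, use the same reduction to recover the continuation theorem and the asymptotic results of \cite{IaLaPi26} under fewer hypotheses. Section~\ref{sec_examples} presents two examples, and Section~\ref{sec_conclusions} concludes. No result of \cite{IaLaPi26} is used in any proof.

\section{Mathematical Formulation and Elimination of the Weights}
\label{sec_formulation}

Let $A\in\RR^{m\times n}$ have full column rank and let $b\in\RR^m$. We write $r=r(x)=Ax-b$, $u=(1,\dots,1)^\top$ and $W=\diag(w)$. Squares, absolute values and logarithms of vectors are taken componentwise. The OLS solution is $x^*$, its residual is $r^*$, and its MSE is $\Euw=\|r^*\|^2/m$.

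With $H(w)=-\sum_i w_i\log w_i$ and $0\log0=0$, the problem is
\begin{equation}
\label{P}
\max_{w\in\RR^m,\;x\in\RR^n} H(w)
\quad\text{subject to}\quad
w\ge0,\quad u^\top w=1,\quad w^\top r(x)^2=E.
\end{equation}
For $y=(\lambda,\mu,w,x)$ with $w>0$, the optimality system of \cite{IaLaPi26} is $F(y;E)=0$, where
\begin{equation}
\label{F}
\begin{aligned}
F_1&=u^\top w-1, & F_2&=w^\top r^2-E,\\
F_3&=\log w+(1+\lambda)u+\mu r^2,\qquad & F_4&=A^\top Wr.
\end{aligned}
\end{equation}
At $E=\Euw$ it has the solution $y^*=(\log m-1,\,0,\,u/m,\,x^*)$.

Solving $F_3=0$ for $w$ and normalizing, we see that $F_1=0$ and $F_3=0$ together are equivalent to
\begin{equation}
\label{weights}
\lambda=\log Z(\mu,x)-1,\qquad w=p(\mu,x),\qquad\text{where}\quad
p_i(\mu,x):=\frac{e^{-\mu r_i(x)^2}}{Z(\mu,x)}.
\end{equation}
Thus the zeros of $F$ correspond one to one to the solutions of
\begin{equation}
\label{G}
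G(\mu,x):=\begin{pmatrix}p^\top r^2\\ A^\top\diag(p)\,r\end{pmatrix}
=\begin{pmatrix}E\\0\end{pmatrix}.
\end{equation}

\section{Local results}
\label{sec_local}

The following is \cite[Theorem~1]{IaLaPi26}, with global in place of local optimality.

\begin{theorem}
\label{theo1}
Suppose that $|r^*|$ is not a constant vector. Then there are $\Delta>0$ and a unique function $y(E)=(\lambda(E),\mu(E),w(E),x(E))$ on $(\Euw-\Delta,\Euw)$ such that:
\begin{itemize}
\item[(a)] $F(y(E);E)=0$;
\item[(b)] $\mu(E)>0$;
\item[(c)] $(w(E),x(E))$ is a global maximizer of \eqref{P}.
\end{itemize}
Moreover, \eqref{P} has no other global maximizer, $y(E)$ is smooth and tends to $y^*$ as $E\to\Euw$, and $y(E)$ is the only zero of $F(\,\cdot\,;E)$ in a fixed neighborhood of $y^*$.
\end{theorem}

\begin{proof}
For $\mu=0$ the weights $p$ are uniform, so $G(0,x)=\frac1m(\|r\|^2,\,A^\top r)$. Also $\partial_\mu p_i=-p_i(r_i^2-p^\top r^2)$, so the first component of $G$ has $\mu$-derivative $-\sigma^2$, where
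\[
\sigma^2:=\sum_i p_i\,(r_i^2-p^\top r^2)^2 .
\]
Since $A^\top r^*=0$, we obtain
\[
G(0,x^*)=\begin{pmatrix}\Euw\\0\end{pmatrix},\qquad
DG(0,x^*)=\begin{pmatrix}-\sigma^2&0\\ *&\frac1mA^\top A\end{pmatrix},
\]
and here $\sigma^2>0$ by hypothesis. By the inverse function theorem, for $E$ near $\Euw$ equation \eqref{G} has exactly one solution $(\mu(E),x(E))$ in a fixed neighborhood of $(0,x^*)$, and this solution is smooth in $E$. The first row of $DG$ gives $\mu'(\Euw)=-1/\sigma^2<0$, while $\mu(\Euw)=0$. This proves (a), (b) and local uniqueness for small $\Delta$. By continuity and $Z(0,x^*)=m$, we may also assume that, along the branch, $r^2$ is not constant and
\begin{equation}
\label{large}
Z(\mu,x)>m-1+e^{-1/2}.
\end{equation}

\smallskip
To prove (c), fix $E$ and write $\mu,w,x$ for the values on the branch. For any feasible pair $(v,z)$, Jensen's inequality gives
\begin{equation}
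\label{Gibbs}
H(v)-\mu E=\sum_{i:\,v_i>0}v_i\log\frac{e^{-\mu r_i(z)^2}}{v_i}\le\log Z(\mu,z),
\end{equation}
with equality exactly when $v=p(\mu,z)$. Suppose that $H(v)\ge H(w)$. Then
\begin{equation}
\label{chain}
\log Z(\mu,z)\ \ge\ H(v)-\mu E\ \ge\ H(w)-\mu E\ =\ \log Z(\mu,x),
\end{equation}
so $z$ satisfies \eqref{large} too. The $m$ terms of $Z$ are at most $1$, so \eqref{large} forces each of them to exceed $e^{-1/2}$. Hence $x$ and $z$ both lie in the convex set
\[
\mathcal C=\{\xi\in\RR^n:\ 2\mu\,r_i(\xi)^2<1\ \text{ for all } i\}.
\]
The function $t\mapsto e^{-\mu t^2}$ is strictly concave where $2\mu t^2<1$, and $A$ is injective, so $Z(\mu,\cdot)$ is strictly concave on $\mathcal C$. Its gradient at $x$ is $-2\mu Z A^\top Wr=0$, so $x$ is its only maximizer on $\mathcal C$. Therefore \eqref{chain} forces $z=x$ and equality throughout, whence $v=p(\mu,x)=w$.

Thus $(w,x)$ is the unique global maximizer. It determines $\lambda$ and $\mu$ through $F_3=0$, because $u$ and $r^2$ are linearly independent.
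\end{proof}

\begin{remark}
The maximizer satisfies the normal equations $A^\top Wr=0$. It therefore remains the unique maximizer if \eqref{P} is read as a problem in $w$ alone, with $x$ the weighted least squares solution for $w$.
\end{remark}

\section{Global continuation of the solution branch}
\label{sec_global}

From now on we keep the hypothesis of Theorem~\ref{theo1}.

\subsection{IVP formulation}

Let $J=\nabla_yF$. The block of $J$ that corresponds to $(F_1,F_3)$ and $(\lambda,w)$ is
$\left(\begin{smallmatrix}0&u^\top\\u&W^{-1}\end{smallmatrix}\right)$, which is invertible. At a zero of $F$, the chain rule identifies its Schur complement with $DG$. Hence $J$ is invertible there if and only if $DG$ is; in particular, $J(y^*)$ is invertible.

As in \cite{IaLaPi26}, we continue the branch by the initial value problem (IVP)
\[
y'=J(y)^{-1}e_2,\qquad y(\Euw)=y^*,\qquad e_2=(0,1,0,\dots,0)^\top,
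\]
posed in the open set $\Omega=\{y: w>0,\ \det J(y)\ne0\}$. Let $(\Emin,\Euw]$ be the maximal interval of existence to the left of $\Euw$. Since $\frac{d}{dE}F(y(E);E)=Jy'-e_2=0$, the solution consists of zeros of $F$ and extends the branch of Theorem~\ref{theo1}. As $E=w^\top r^2$, we have $\Emin\ge0$.

If $\mu=0$ or $r^2$ is constant at a point of the branch, then $w$ is uniform, so $x=x^*$ and $E=\Euw$. By Theorem~\ref{theo1}(b) and continuity, it follows that
\[
\mu>0\quad\text{and}\quad\sigma^2>0\qquad\text{on }(\Emin,\Euw).
\]

The component $x(E)$ is bounded, for a classical reason \cite{BeTe90}. Write $A_I$ and $b_I$ for the rows indexed by a set $I$. Cramer's rule and the Cauchy--Binet formula, applied to $A^\top WAx=A^\top Wb$, give
\[
x=\frac{\sum_I\theta_I\,A_I^{-1}b_I}{\sum_I\theta_I},\qquad
\theta_I=(\det A_I)^2\prod_{i\in I}w_i,
\]
where $I$ runs over the sets of $n$ indices with $\det A_I\ne0$. So $x$ stays in the convex hull of finitely many fixed points.

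\subsection{Local optimality and a bound for the multiplier}

Put $\Phi=\log Z$, so that $\nabla\Phi=-\diag(1,2\mu I_n)\,G$. Along the branch $\nabla\Phi=(-E,0)$, and, for some vector $k\in\RR^n$,
\begin{equation}
\label{K}
K:=\nabla^2\Phi=-\diag(1,2\mu I_n)\,DG=
\begin{pmatrix}\sigma^2&k^\top\\k&-2\mu\widehat S\end{pmatrix},
\end{equation}
where
\[
\widehat S=\sum_i w_i(1-2\mu r_i^2)\,a_ia_i^\top .
\]
The symmetric matrix $K$ is nonsingular on $(\Emin,\Euw)$, so its inertia is constant. Near $\Euw$ the matrix $\widehat S$ is positive definite and $\sigma^2>0$. Hence \emph{$K$ has one positive and $n$ negative eigenvalues on all of $(\Emin,\Euw)$}. Tracking inertia along a branch is the idea behind the turning point method in stability theory \cite{Ka78}.

\begin{lemma}
\label{lem}
For every $E\in(\Emin,\Euw)$:
\begin{itemize}
\item[(a)] $(w(E),x(E))$ is a strict local maximizer of \eqref{P};
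\item[(b)] if $\mu'(E)<0$, then $\widehat S$ is positive definite;
\item[(c)] $\mu(E)\,E<\log m+\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
(a). Since $\sigma^2>0$, the equation $\partial_\mu\Phi(\nu,z)=-E$ defines a smooth function $\nu(z)$ near $x$, with $\nu(x)=\mu$. The function $g(z)=\nu(z)E+\Phi(\nu(z),z)$ has zero gradient at $x$. Its Hessian there is the Schur complement of $\sigma^2$ in $K$, which is negative definite by the inertia of $K$. Inequality \eqref{Gibbs} holds for any real multiplier. Using it with $\nu(z)$, we get $H(v)\le g(z)\le g(x)=H(w)$ for feasible $(v,z)$ with $z$ near $x$, with equality only if $(v,z)=(w,x)$.

(b). Differentiating $\nabla\Phi=(-E,0)$ gives $K\tau=(-1,0)$ for $\tau=(\mu',x')$. Thus $\tau^\top K\tau=-\mu'>0$, and $\tau$ is $K$-orthogonal to every vector $(0,h)$. If $h^\top\widehat Sh\le0$ for some $h\ne0$, then $K$ is positive semidefinite on the plane spanned by $\tau$ and $(0,h)$. This contradicts its inertia.

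(c). The product $\mu E$ vanishes at $\Euw$. If the claim fails, consider the largest $E$ at which $\mu E=\log m+\frac12$. There $(\mu E)'\le0$, so $\mu'<0$. By (b), $2\mu r_i^2<1$ for some $i$, so $Z>e^{-1/2}$. But then $\mu E=H(w)-\log Z<\log m+\frac12$, a contradiction.
\end{proof}

\subsection{Global continuation results}

The next statement contains \cite[Theorem~2 and Proposition~4]{IaLaPi26}. The latter assumes that $A^\top WA$ is uniformly positive definite along the branch, which we do not need.

\begin{theorem}
\label{theo2}
Either $\Emin=0$, or else $y(E)$ is bounded, the weights are bounded away from zero, and $\det J(y(E))\to0$ as $E\downarrow\Emin$.
\end{theorem}

\begin{proof}
Let $\Emin>0$. We know that $x$ is bounded, and so is $\mu$ by Lemma~\ref{lem}(c). By \eqref{weights}, $y(E)$ stays in a compact subset $Q$ of $\{w>0\}$. On approaching a finite endpoint, a maximal solution of a smooth autonomous equation eventually leaves every compact subset of the domain \cite[Chapter~II, Theorem~3.1]{Ha02}. Apply this to $Q\cap\{|\det J|\ge\varepsilon\}\subset\Omega$ for each $\varepsilon>0$.
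\end{proof}

\section{Asymptotic analysis}
\label{sec_asymptotic}

We now turn to the other alternative. The limits and rates below are those of \cite[Section~5]{IaLaPi26}, with a sharper estimate for $\mu$. The uniform positive definiteness of $A^\top WA$, which is assumed there, is now a consequence of (e).

\begin{theorem}
\label{theo3}
Suppose that $\Emin=0$. Then $x(E)$ has a limit $\bar x$ as $E\to0^+$. Put
\[
\bar r=r(\bar x),\qquad S=\{i:\bar r_i=0\},\qquad s=|S|,\qquad \gamma=\min_{j\notin S}\bar r_j^2 .
\]
As $E\to0^+$:
\begin{itemize}
\item[(a)] $A_S$ has full column rank, so $s\ge n$ and $\bar x$ is the only solution of $A_Sx=b_S$;
\item[(b)] $w_i\to1/s$ for $i\in S$, and $w_j=O(E)$ for $j\notin S$;
\item[(c)] $\|x-\bar x\|=O(E)$, so $r_i=O(E)$ for $i\in S$;
\item[(d)] $\mu=\gamma^{-1}\log(1/E)+O(1)$;
\item[(e)] $A^\top WA$ and $\widehat S$ both tend to the positive definite matrix $\frac1sA_S^\top A_S$.
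\end{itemize}
\end{theorem}

\begin{proof}
Let $R$ bound the squared residuals along the branch. Since $Z\le m$, we have $w_i\ge e^{-\mu R}/m$, so $E\ge e^{-\mu R}\Euw$ and $\mu\to\infty$. Hence there is a sequence $E_\ell\to0$ with $\mu'(E_\ell)<0$, and we may assume that $x(E_\ell)$ converges. Call its limit $\bar x$ and define $\bar r,S,s,\gamma$ accordingly. Some index lies outside $S$, because $r^*\ne0$.

If $A_S\xi=0$ with $\xi\ne0$, then at $E_\ell$, for large $\ell$,
\[
\xi^\top\widehat S\xi=\sum_{j\notin S}w_j(1-2\mu r_j^2)(a_j^\top\xi)^2\le0,
\]
contrary to Lemma~\ref{lem}(b). This proves (a).

Put $h=x(E)-\bar x$, so that $r_i=a_i^\top h$ for $i\in S$. The identity $h^\top A^\top Wr=0$ reads
\[
\sum_{i\in S}w_i(a_i^\top h)^2=-\sum_{j\notin S}w_jr_j\,a_j^\top h .
\]
By (a) and the boundedness of $r$, there is a constant $C$ such that, for all $E$,
\begin{equation}
\label{hbound}
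\|h\|\le C\,\frac{\max_{j\notin S}w_j}{\min_{i\in S}w_i}.
\end{equation}
Choose $\rho>0$ so that $\|h\|\le\rho$ implies $r_j^2-r_i^2\ge\gamma/2$ for all $i\in S$ and $j\notin S$. By \eqref{weights} and \eqref{hbound},
\[
\|h\|\le\rho\quad\Longrightarrow\quad\|h\|\le Ce^{-\mu\gamma/2}.
\]
For small $E$ this rules out $\|h\|=\rho$. Since $h$ is continuous and $h(E_\ell)\to0$, we get $\|h\|<\rho$ for all small $E$. Consequently $x\to\bar x$ and $\mu\|h\|\to0$, so
\begin{equation}
\label{equiv}
e^{-\mu r_i^2}=(1+o(1))\,e^{-\mu\bar r_i^2},\qquad i=1,\dots,m.
\end{equation}
Thus $Z\to s$ and $w_i\to1/s$ on $S$. For $j\notin S$ we have $w_j\le E/r_j^2=O(E)$. This proves (b), and \eqref{hbound} then gives (c).

The rows in $S$ contribute $O(E^2)$ to $E=w^\top r^2$. By \eqref{equiv}, the other rows contribute $(c+o(1))e^{-\mu\gamma}$ for a constant $c>0$, and (d) follows. Finally, $\|A^\top WA-\widehat S\|\le2\mu E\max_i\|a_i\|^2\to0$, which together with (b) gives (e).
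\end{proof}

\section{Illustrations}
\label{sec_examples}

Take $A=(\alpha,1,1,1,1)^\top$ and $b=(0,1,1,-1,-1)^\top$. Then $x^*=0$ and $\Euw=4/5$, and the branch is
\[
x=0,\qquad w=\Bigl(1-E,\tfrac E4,\tfrac E4,\tfrac E4,\tfrac E4\Bigr)^\top,\qquad
\mu=\log\frac{4(1-E)}{E}.
\]
As $Z$ is even in $x$, we have $k=0$ in \eqref{K}. So $J$ is singular exactly where
\[
\widehat S=(1-E)\bigl[\alpha^2-4(2\mu-1)e^{-\mu}\bigr]
\]
vanishes.

\subsection{Example 1}

For $\alpha=1$ the bracket is positive when $\mu\le\frac12$ and equals $1-4/e<0$ when $\mu=1$. Hence $\Emin>0$, and the branch ends at a singular Jacobian, as in Theorem~\ref{theo2}.

\subsection{Example 2}

For $\alpha=2$ the bracket is always positive, since $(2\mu-1)e^{-\mu}\le2e^{-3/2}<1$. Hence $\Emin=0$, and Theorem~\ref{theo3} applies with $S=\{1\}$ and $\gamma=1$.

Here $H(w(E))\to0$, whereas the pair $v=(0,\frac12,\frac12,0,0)^\top$, $z=1+\sqrt E$ is feasible and has entropy $\log2$. So the global optimality of Theorem~\ref{theo1} need not persist along the whole branch. The proof of \cite[Proposition~1]{IaLaPi26}, on the concavity of the value function and the monotonicity of $\mu$, treats every point of the branch as a global maximizer. We therefore neither use nor assert those two properties, and rely on Lemma~\ref{lem} instead.

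The example also shows in what sense the limiting set $S$ is a largest consistent subset. By Theorem~\ref{theo3}(a) it is always maximal under inclusion. It need not have maximal cardinality, since here rows $2$ and $3$ are consistent with each other.

\section{Conclusions}
\label{sec_conclusions}

The existence, uniqueness and optimality of the maximum entropy branch near the OLS solution follow from one triangular Jacobian, Jensen's inequality and the concavity of $e^{-\mu t^2}$ near $t=0$. This argument is shorter than the bordered Hessian analysis and identifies the global maximizer. Further along the branch, the Hessian of $\log Z$ shows that strict local optimality persists, that continuation can fail only at a singular Jacobian, and that otherwise the weights become uniform on a consistent subsystem of full rank.

\end{document}
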